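\documentclass[oneside,a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\allowdisplaybreaks

\begin{document}

\title{Global Behavior of Lagrange-Newton Learning Rules with Exact Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the Lagrange-Newton framework, a fixed point is selected by
evaluating the Hessian there. We ask what this selection achieves globally if
the Hessian is exact. For every criterion of degree at most three with
quadratic constraints, the selected point is the only attractor, its basin is
star-shaped, and almost every solution outside the basin blows up in finite
time. The uniqueness of the attractor is lost for degree four. In discrete
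time it holds for learning rate $1$ and fails, for suitable problems, at every
other stable learning rate. For principal component analysis (PCA) we
characterize the basin in every dimension by a single scalar differential
equation and determine the limit behavior of all solutions on its boundary.
Finally, we start from a random unit vector and its Rayleigh quotient. If the
spectrum is spread out, the rule with the exact Hessian diverges with a
probability exponentially close to one, whereas the rule with the approximated
Hessian converges with probability one.
\end{abstract}

\tableofcontents

\section{Introduction}

Coupled learning rules for PCA estimate an eigenvector together with its
eigenvalue \citep{MK04,M20}. \citet{M22} derives them from a Newton descent on
a Lagrangian, with the Lagrange multiplier in the role of the eigenvalue
estimate. Every eigenpair is a stationary point of this Lagrangian. The
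designer chooses one of them by computing the Hessian at that point, and then
approximates this Hessian to remove the unknown quantities.

As a baseline, \citet[section 6]{M22} studies the descent with the \emph{exact}
Hessian of the chosen eigenpair. At the other eigenpairs, the Jacobian turns
out to have the three cube roots of unity among its eigenvalues, whatever the
covariance matrix. These points are therefore saddles, and convergence to the
chosen eigenpair is inferred. The case of other criteria and constraints is
left open there, as is the meaning of the remaining eigenvalues.

That analysis is local. It excludes neither cycles nor chaotic attractors nor
escape to infinity. We therefore ask: \emph{For which problems, which learning
rates, and which initial states does the exact Hessian actually select its
fixed point?} We obtain the following answers.
\begin{itemize}
\item If the Lagrangian has degree at most three, the chosen point is the only
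attractor. Almost every solution either converges to it or blows up in finite
time. Degree three is the limit (Result~\ref{res_general}).
\item Among the learning rates $0<\gamma<2$, only $\gamma=1$ preserves this
guarantee. Damping can create attracting cycles which the undamped iteration
never has (Result~\ref{res_rates}).
\item For PCA we give a necessary and sufficient condition for convergence,
classify all solutions on the boundary of the basin, and enclose the basin by
explicit bounds (Results~\ref{res_pca} and~\ref{res_bounds}). The inferred
global convergence does not hold.
\item In high dimension, divergence from a random start is typical for the
exact Hessian and has probability zero for the approximated one
(Result~\ref{res_random}).
\end{itemize}

Newton's method with a fixed Jacobian is known as the chord method, and its
standard theory gives convergence in a ball \citep{Kelley95}. For quadratic
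equations with sign conditions, \citet{Poloni10} proves monotone convergence of
Newton-type iterations started at zero. \citet{Kenmoe21} study a quadratic
eigenvector iteration with fixed approximate eigenvalue gaps; they prove
contraction in a ball for near-diagonal matrices and find cycles and chaos for
larger perturbations. If the Jacobian is updated in each step, the basins are
already complicated for two quadratic equations \citep{HP08}. \citet{M26}
addresses the behavior of the Lagrange-Newton method far from the solution by
a line search. We are not aware of an earlier global description of the
descent with the exact Hessian of a chosen fixed point.

Some of our tools are classical. The change of time in
section~\ref{sec_general} underlies the series of \citet{Wild51} in kinetic
theory and the companion systems of singularity analysis \citep{Goriely01}. In
the latter setting, our eigenvalue $1$ corresponds to the trivial Kowalevski
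exponent \citep{Yoshida83}. The scaling argument for $\gamma=1$ is standard for
homogeneous polynomial maps \citep{HP94}. The scalar equation in
section~\ref{sec_pca} is a non-autonomous relative of the Ermakov-Pinney
equation \citep{Pinney50}.

We only treat rules in averaged form. Section~\ref{sec_notation} lists the
notation, and section~\ref{sec_approach} brings the descent into a normal form.
General criteria are analyzed in section~\ref{sec_general} and finite learning
rates in section~\ref{sec_rates}. Section~\ref{sec_pca} treats PCA for an
arbitrary eigenpair, section~\ref{sec_principal} compares the exact and the
approximated Hessian for the principal eigenpair, and
section~\ref{sec_conclusion} concludes. Auxiliary statements are collected in
the appendix.

\section{Notation}\label{sec_notation}

\textbf{Dimensions and indices:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $N$: dimension of the extended variable vector
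\item[] $n$: data dimension in the PCA case, $n\ge2$, $N=n+1$
\item[] $p$, $q$: index of the desired eigenpair and of another eigenpair
\end{description}
\textbf{Matrices, vectors, and scalars:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $\mb z$: extended variable vector, formed by the variables $\mb w$ and
the multipliers $\mb l$
\item[] $J$: Lagrangian
\item[] $\bar{\mb z}$: desired fixed point, $\nabla J(\bar{\mb z})=\mb0$
\item[] $\bar{\mb H}$: Hessian of $J$ at $\bar{\mb z}$, assumed to be invertible
\item[] $\mb d=\mb z-\bar{\mb z}$: deviation from the desired fixed point
\item[] $\gamma$: learning rate; we abbreviate $a=1-\gamma$
\item[] $\mb C$: covariance matrix with eigenvalues
$\lambda_1>\dots>\lambda_n>0$ and orthonormal eigenvectors
$\mb v_1,\dots,\mb v_n$
\item[] $\mb e_i$: $i$th standard unit vector
\end{description}
\textbf{Terms:}
\begin{description}
\setlength{\itemsep}{0pt}
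\item[] \emph{basin}: set of initial states whose solution converges to $\bar{\mb z}$
\item[] \emph{blow-up}: the Euclidean norm of the solution tends to infinity in finite time
\end{description}

\section{Newton Descent with Exact Hessian}\label{sec_approach}

We combine a criterion $f$ and equality constraints $\mb h(\mb w)=\mb0$ in the
Lagrangian $J=f(\mb w)+\mb l^T\mb h(\mb w)$. We call $J$ \textbf{cubic} if it
is a polynomial of degree at most three, i.e. if $\deg f\le3$ and
$\deg\mb h\le2$. This includes PCA, singular value decomposition, generalized
eigenproblems, their weighted multi-component versions with orthonormality
constraints, and the maximization of third moments on the sphere.

The \textbf{descent with exact Hessian} is
\begin{align}\label{eq_descent}
\dot{\mb z}=-\bar{\mb H}^{-1}\nabla J(\mb z).
\end{align}
For cubic $J$, the Taylor expansion
$\nabla J(\bar{\mb z}+\mb d)=\bar{\mb H}\mb d+\frac12D^3J[\mb d,\mb d]$ is
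exact. This leads to the \textbf{normal form}
\begin{align}\label{eq_normal}
\dot{\mb d}=-\mb d+\mb Q(\mb d),\qquad
\mb Q(\mb d)=-\tfrac12\bar{\mb H}^{-1}D^3J[\mb d,\mb d].
\end{align}
The map $\mb Q$ is homogeneous of degree two. We fix $\beta>0$ with
$\|\mb Q(\mb d)\|\le\beta\|\mb d\|^2$. \textbf{Euler's method} with learning
rate $\gamma$ reads
\begin{align}\label{eq_euler}
\mb d^+=a\,\mb d+\gamma\,\mb Q(\mb d).
\end{align}
The desired fixed point of \eqref{eq_euler} is linearly stable for $0<\gamma<2$.

\section{Stability Analysis for General Criteria}\label{sec_general}

\subsection{Lifetime}

We omit the linear term of \eqref{eq_normal} and consider the homogeneous system
\begin{align}\label{eq_hom}
\frac{d\hat{\mb d}}{d\tau}=\mb Q(\hat{\mb d}),\qquad\hat{\mb d}(0)=\mb d_0.
\end{align}
Let $[0,T)$ be its maximal forward interval of existence. We call
$T=T(\mb d_0)\in(0,\infty]$ the \emph{lifetime} of $\mb d_0$. As for any smooth
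differential equation, $T$ is lower semicontinuous. For $c>0$, the function
$c\,\hat{\mb d}(c\tau)$ is again a solution, and $\|\hat{\mb d}\|$ grows at most
at the rate $\beta\|\hat{\mb d}\|^2$. Hence
\begin{align}\label{eq_scaling}
T(c\,\mb d_0)=T(\mb d_0)/c,\qquad T(\mb d_0)\ge1/(\beta\|\mb d_0\|).
\end{align}
Now we put
\begin{align}\label{eq_time}
\mb d(t)=e^{-t}\,\hat{\mb d}(\tau),\qquad\tau=1-e^{-t}.
\end{align}
Differentiation gives
$\dot{\mb d}=-\mb d+e^{-2t}\mb Q(\hat{\mb d})=-\mb d+\mb Q(\mb d)$, so this is
the solution of \eqref{eq_normal}. The entire future $0\le t<\infty$
corresponds to $0\le\tau<1$, and we have three cases.

In the \textbf{first case}, $T>1$, we get $e^t\mb d(t)\to\hat{\mb d}(1)$. By
uniqueness of solutions, this limit is nonzero for $\mb d_0\ne\mb0$.

In the \textbf{second case}, $T<1$, the solution blows up at $t_*=-\ln(1-T)$.

In the \textbf{third case}, $T=1$, the solution exists for all $t\ge0$. From
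\eqref{eq_scaling} we get $T(\mb d(t))=e^t(1-\tau)=1$ and thus
$\|\mb d(t)\|\ge1/\beta$. We call $\{T=1\}$ the \emph{separating set}. It is a
Borel set which by \eqref{eq_scaling} meets each ray from the origin at most
once, so integration in polar coordinates shows that it has measure zero.

The basin is therefore $\{T>1\}$, which is open and star-shaped. A compact
invariant set which does not contain $\bar{\mb z}$ lies in the separating set.
For each of its points $\mb d_0$ and each $\varepsilon>0$, the solution from
$(1+\varepsilon)\mb d_0$ blows up, so the set is unstable.

\subsection{The Eigenvalue 1}

Let $\mb d(t)$ solve \eqref{eq_normal} and put $\bs\eta=e^t\mb Q(\mb d)$. With
$\mb Q'(\mb d)\,\mb d=2\mb Q(\mb d)$ we obtain
\begin{align}
\dot{\bs\eta}=\bs\eta+e^t\mb Q'(\mb d)\bigl(-\mb d+\mb Q(\mb d)\bigr)
=\bigl(-\mb I+\mb Q'(\mb d)\bigr)\bs\eta .
\end{align}
This is the linearization of \eqref{eq_normal} along the solution. On an
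undesired fixed point or periodic orbit we have $\bs\eta\ne\mb0$, since
$\mb Q(\mb d)=\mb0$ implies $T=\infty$. Such a fixed point therefore has the
eigenvalue $1$, and an orbit of period $t_0$ has the Floquet multiplier
$e^{t_0}$.

\subsection{Limits of the Analysis}

The restriction to degree three is necessary. On the unit circle, consider
\begin{align}\label{eq_quartic}
J=-\tfrac14\bigl(w_2^2-\tfrac12\bigr)^2-\tfrac12\,l\,(w_1^2+w_2^2-1).
\end{align}
With $s=1/\sqrt2$, the points $(w_1,w_2,l)=(s,\pm s,0)$ are stationary, and
their Hessians satisfy
\begin{align}
\mb H_\pm=-\begin{pmatrix}0&0&s\\0&1&\pm s\\s&\pm s&0\end{pmatrix},\qquad
\det(\alpha\mb H_++\mb H_-)=\tfrac12(\alpha+1)^3 .
\end{align}
If we choose the first point, the Jacobian $-\mb H_+^{-1}\mb H_-$ at the second
has the triple eigenvalue $-1$. Both points are attractors.

Even for cubic $J$, the motion \emph{within} the separating set can be
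complicated. Let $\mb X$ be any vector field of degree two, and define the
homogeneous quadratic map $\mb Q(s,\mb x)=(s^2,\,s\mb x+s^2\mb X(\mb x/s))$.
On the invariant hyperplane $s=1$, equation \eqref{eq_normal} becomes
$\dot{\mb x}=\mb X(\mb x)$. By Lemma~\ref{lem_double}, this system is part of a
descent \eqref{eq_descent}. A separating set can thus contain the Lorenz
attractor, for example.

We summarize this section.

\begin{result}\label{res_general}
Let $J$ be cubic. A solution of \eqref{eq_descent} converges to $\bar{\mb z}$
if and only if $T>1$, and then $e^t(\mb z-\bar{\mb z})$ converges. It blows up
if and only if $T<1$. The remaining initial states have measure zero. The basin
is open and star-shaped with respect to $\bar{\mb z}$. Every compact invariant
set not containing $\bar{\mb z}$ is unstable, and the Jacobian at every other
fixed point has the eigenvalue $1$. For the quartic Lagrangian
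\eqref{eq_quartic}, there is a second attracting fixed point.
\end{result}

\section{Finite Learning Rates}\label{sec_rates}

\subsection{Full Step}

For $\gamma=1$, the iterates of \eqref{eq_euler} are the compositions
$\mb Q^j(\mb d_0)$, and
\begin{align}
\mb Q^j(c\,\mb d_0)=c^{2^j}\mb Q^j(\mb d_0).
\end{align}
Suppose that the iterates of $\mb d_0$ do not tend to infinity, so that they
have a bounded subsequence. For $0\le c<1$, some iterate of $c\,\mb d_0$ then
lies in the ball $\|\mb d\|<1/\beta$, from where the iteration converges to
$\mb0$. Thus the basin is star-shaped, and each ray contains at most one point
whose iterates tend neither to $\mb0$ nor to infinity.

\subsection{Other Learning Rates}

Since the attractor is unique for the flow and for $\gamma=1$, one might expect
the same in between. However, let $0<\gamma<2$ with $a=1-\gamma\ne0$. We put
$b=a^2-4$ and $c=(8-4a^2)/a$ and define
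\begin{align}
\mb F(\mb w)=a\,\mb w+\begin{pmatrix}
w_2^2-aw_1^2+w_3(bw_1+cw_2)\\
w_1^2-aw_2^2+w_3(cw_1+bw_2)\\
w_1w_2-(2+a)\,w_3(w_1+w_2)
\end{pmatrix}.
\end{align}
This map has the form \eqref{eq_euler}. It exchanges $\mb e_1$ and $\mb e_2$
and commutes with the matrix $\mb S$ which swaps the first two coordinates.
Therefore $\mb F'(\mb e_2)=\mb S\mb F'(\mb e_1)\mb S$, and
\begin{align}
\mb F'(\mb e_2)\mb F'(\mb e_1)=\mb M^2,\qquad
\mb M=\mb S\mb F'(\mb e_1)=\begin{pmatrix}2&a&c\\-a&0&b\\0&1&-2\end{pmatrix}.
\end{align}
The matrix $\mb M$ is nilpotent, since
\begin{align}
\det(\alpha\mb I-\mb M)=\alpha^3+(a^2-4-b)\,\alpha+(2b+2a^2+ac)=\alpha^3 .
\end{align}
Lemma~\ref{lem_double} provides a cubic Lagrangian with $N=6$ whose Euler step
is $\mb w^+=\mb F(\mb w)$, $\mb l^+=\mb F'(\mb w)^T\mb l$. It has the cycle
$(\mb e_1,\mb0)$, $(\mb e_2,\mb0)$. The Jacobian of two steps at
$(\mb e_1,\mb0)$ is block diagonal, with the nilpotent blocks $\mb M^2$ and
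$\mb F'(\mb e_2)^T\mb F'(\mb e_1)^T=(\mb S\mb M^2\mb S)^T$. The cycle therefore
attracts an open set.

\begin{result}\label{res_rates}
For $\gamma=1$ and every cubic $J$, the basin of \eqref{eq_euler} is
star-shaped, and almost every orbit tends to the desired fixed point or to
infinity. For every other $\gamma\in(0,2)$, there is a cubic $J$ with $N=6$ for
which \eqref{eq_euler} has an attracting cycle of period two, all of whose
multipliers are zero.
\end{result}

\section{Arbitrary Eigenpair}\label{sec_pca}

\subsection{Newton Descent}

We turn to the PCA Lagrangian and its Hessian at $(\mb v_p,\lambda_p)$,
\begin{align}
J=\tfrac12\mb w^T\mb C\mb w-\tfrac12\,l\,(\mb w^T\mb w-1),\qquad
\bar{\mb H}=\begin{pmatrix}\mb C-\lambda_p\mb I&-\mb v_p\\-\mb v_p^T&0\end{pmatrix}.
\end{align}
As linear coordinates of the deviation we use
\begin{align}
\xi=1-\mb v_p^T\mb w,\qquad u=\lambda_p-l,\qquad y_k=\mb v_k^T\mb w\quad(k\ne p),
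\end{align}
and we abbreviate
\begin{align}
r=\|\mb y\|,\qquad g_k=\lambda_p-\lambda_k,\qquad\kappa_k=u/g_k .
\end{align}
We read $\bar{\mb H}\dot{\mb z}=-\nabla J$ in its last row, along $\mb v_p$,
and along $\mb v_k$, and get
\begin{align}\label{eq_pca}
\dot\xi=-\xi+\tfrac12(\xi^2+r^2),\qquad
\dot u=-u+\xi u,\qquad
\dot y_k=-y_k+\kappa_ky_k .
\end{align}
The eigenpair $(\pm\mb v_q,\lambda_q)$ has the coordinates $\xi=1$, $u=g_q$,
$y_k=\pm\delta_{k,q}$.

The cube roots of unity found by \citet{M22} can be seen directly here. If
$y_q$ is the only nonzero element of $\mb y$, then \eqref{eq_pca} is a
parameter-free system for $(\xi,\kappa_q,r)$. Its Jacobian at $(1,1,1)$ is a
cyclic permutation matrix.

From now on, symbols without hat or argument denote initial values, and a hat
marks the solution of the homogeneous system \eqref{eq_hom}:
\begin{align}\label{eq_pca_hom}
\frac{d\hat\xi}{d\tau}=\tfrac12(\hat\xi^2+\hat r^2),\qquad
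\frac{d\hat u}{d\tau}=\hat\xi\hat u,\qquad
\frac{d\hat y_k}{d\tau}=\frac{\hat u}{g_k}\,\hat y_k .
\end{align}
On a bounded interval, a bound on $\hat\xi$ gives a bound on $\hat u$ and then
on $\hat{\mb y}$. Since $\hat\xi$ is nondecreasing, $T<\infty$ thus implies
$\hat\xi\to+\infty$. As soon as $\hat\xi(\tau)>0$, the first equation gives
$T\le\tau+2/\hat\xi(\tau)$. For fixed $\tau$, this bound depends continuously on
the initial state, and it tends to $T$ for $\tau\to T$. Hence $T$ is also upper
semicontinuous, and therefore \emph{continuous} with values in $(0,\infty]$.
With \eqref{eq_scaling}, the separating set is the common boundary of the two
open sets $\{T>1\}$ and $\{T<1\}$.

\subsection{Reduction to a Scalar Equation}

For $\mb y=\mb0$ we have $\hat\xi=\xi/(1-\xi\tau/2)$. Then $T=2/\xi$ for
$\xi>0$, and $T=\infty$ otherwise.

For $\mb y\ne\mb0$, we consider
\begin{align}\label{eq_phi}
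\phi''(\sigma)=\frac{1}{4\phi(\sigma)^3}\sum_{k\ne p}y_k^2\,e^{2\kappa_k\sigma},
\qquad\phi(0)=1,\qquad\phi'(0)=\frac\xi2 .
\end{align}
By Lemma~\ref{lem_phi}(a), $\phi$ exists and is positive for all $\sigma\ge0$.
We put
\begin{align}\label{eq_param}
\tau=\int_0^\sigma\phi^{-2},\qquad
\hat\xi=2\phi\phi',\qquad
\hat u=u\,\phi^2,\qquad
\hat y_k=y_k\,e^{\kappa_k\sigma}.
\end{align}
With $d/d\tau=\phi^2\,d/d\sigma$ we find
\begin{align}
d\hat\xi/d\tau&=2\phi^2\phi'^2+2\phi^3\phi''=\tfrac12(\hat\xi^2+\hat r^2),\\
d\hat u/d\tau&=2u\phi^3\phi'=\hat\xi\hat u,\\
d\hat y_k/d\tau&=\kappa_k\phi^2\hat y_k=\hat u\hat y_k/g_k ,
\end{align}
so \eqref{eq_param} solves \eqref{eq_pca_hom}. If $\int_0^\infty\phi^{-2}$ is
finite, then $\phi$ is unbounded. Because of
$d\ln\phi/d\tau=\hat\xi/2$, the function $\hat\xi$ is then unbounded as well,
and the solution cannot be continued. In all cases we have
\begin{align}\label{eq_T}
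T=\int_0^\infty\phi(\sigma)^{-2}\,d\sigma .
\end{align}

\subsection{Solutions Outside the Basin}

We define $\kappa=\max\{\kappa_k:y_k\ne0\}$ and distinguish two cases.

The \textbf{first case} is $\kappa>0$. This means that $\mb w$ has a component
along some $\mb v_k$ whose eigenvalue lies on the same side of $\lambda_p$ as
$l$. The maximum is attained by the single index $q$ for which such an
eigenvalue is closest to $\lambda_p$. Lemma~\ref{lem_phi}(b) gives
$e^{-\kappa\sigma}\phi^2\to|y_q|/\kappa$ and $\phi'/\phi\to\kappa/2$. Inserting
this into $T-\tau=\int_\sigma^\infty\phi^{-2}$, we get $T<\infty$ and
\begin{align}
(T-\tau)\,e^{\kappa\sigma}\to1/|y_q|,\qquad(T-\tau)\,\phi^2\to1/\kappa .
\end{align}
With \eqref{eq_param} it follows that
\begin{align}\label{eq_limit}
(T-\tau)\hat\xi\to1,\qquad(T-\tau)\hat u\to g_q,\qquad
(T-\tau)\hat y_k\to\operatorname{sgn}(y_q)\,\delta_{k,q}.
\end{align}
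This limit is the deviation $\mb d_q$ of the eigenpair
$(\operatorname{sgn}(y_q)\mb v_q,\lambda_q)$. By \eqref{eq_time}, the vector
$(T-\tau)\hat{\mb d}$ equals $\mb d(t)$ for $T=1$, and it equals
$(1-e^{t-t_*})\,\mb d(t)$ for $T<1$.

The \textbf{second case} is $\kappa\le0$ or $\mb y=\mb0$. Let $T=1$. For
$\mb y\ne\mb0$, Lemma~\ref{lem_phi}(c) gives $\phi'\to A>0$. Hence
$\phi/\sigma\to A$ and $(1-\tau)\sigma\to A^{-2}$. Since $\hat{\mb y}$ is
bounded, \eqref{eq_param} yields
\begin{align}
(1-\tau)\hat\xi\to2,\qquad(1-\tau)\hat{\mb y}\to\mb0,\qquad
(1-\tau)^2\hat u\to u/A^2 .
\end{align}
This means $\mb w(t)\to-\mb v_p$ and $e^{-t}u(t)\to u/A^2$. For $\mb y=\mb0$ we
have $\xi=2$, and \eqref{eq_pca} gives the same limits with $A=1$.

\begin{result}\label{res_pca}
For PCA and $\mb y\ne\mb0$, the descent converges to $(\mb v_p,\lambda_p)$ if
and only if the integral \eqref{eq_T} exceeds $1$. The initial states leading
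to blow-up form a nonempty open set, and the separating set is its common
boundary with the basin. Moreover:
\begin{itemize}
\item Let $\kappa>0$. On the separating set, the solution converges to
$(\operatorname{sgn}(y_q)\mb v_q,\lambda_q)$. If it blows up at $t_*$, then
$(t_*-t)\,\mb d(t)\to\mb d_q$.
\item All other solutions on the separating set satisfy $\mb w(t)\to-\mb v_p$,
and $|l(t)-\lambda_p|$ either vanishes identically or grows like $e^t$.
\end{itemize}
In particular, every bounded solution converges to a fixed point.
\end{result}

This also explains the remaining eigenvalues of the Jacobian. \citet{M22}
observes one additional unstable direction at eigenpair $q$ for each
$\lambda_k$ between $\lambda_p$ and $\lambda_q$. We now see that eigenpair $q$
can only be reached if all these $y_k$ vanish. Outside the hyperplanes $y_k=0$,
the boundary of the basin consists of the stable manifolds of the
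\emph{neighboring} eigenpairs, with $q=p+1$ for $l<\lambda_p$ and $q=p-1$ for
$l>\lambda_p$, provided that this neighbor exists.

\subsection{Explicit Bounds}

Let $\xi\ge0$, which holds for all unit vectors $\mb w$, and let
$\mb y\ne\mb0$. We introduce
\begin{align}
\pi_k=y_k^2/r^2,\qquad\mu=\sum_{k\ne p}\pi_k\kappa_k\le\kappa,\qquad P=\xi\,r\,\mu .
\end{align}
From \eqref{eq_pca_hom} we have $d\hat\kappa_k/d\tau=\hat\xi\hat\kappa_k$ and
$d\hat\pi_k/d\tau=2(\hat\kappa_k-\hat\mu)\hat\pi_k$, and therefore
\begin{align}\label{eq_moments}
\frac{d\hat r}{d\tau}=\hat\mu\hat r,\qquad
\frac{d\hat\kappa}{d\tau}=\hat\xi\hat\kappa,\qquad
\frac{d\hat\mu}{d\tau}=\hat\xi\hat\mu+2\sum_{k\ne p}\hat\pi_k(\hat\kappa_k-\hat\mu)^2 .
\end{align}
The right derivative of $m=\max\{\hat\xi,\hat r,\hat\kappa\}$ is thus at most
$m^2$, so $\hat\xi$ remains finite for $\tau<1/m(0)$.

Conversely, let $P>0$. All three factors then remain positive. We use
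$d\hat\xi/d\tau\ge\hat\xi\hat r$, equation \eqref{eq_moments}, and the
inequality of arithmetic and geometric means:
\begin{align}
\frac{d}{d\tau}\ln\hat P\ge\hat r+\hat\mu+\hat\xi\ge3\hat P^{1/3}.
\end{align}
The derivative of $\hat P^{1/3}$ is therefore at least its square, which
implies $T\le P^{-1/3}$.

For a unit vector with $\mb v_p^T\mb w>0$ we have $\xi<1$ and $r<1$. The
conditions $\kappa_k<1$ for all $k$ are equivalent to
$\lambda_{p+1}<l<\lambda_{p-1}$, where we put $\lambda_0=\infty$ and
$\lambda_{n+1}=-\infty$. If $l$ lies outside the closed interval, then
$\kappa_q>1$ for a neighbor $q=p\pm1$, and $P\to\kappa_q$ for
$\mb w\to\mb v_q$. We conclude:

\begin{result}\label{res_bounds}
For $\xi\ge0$ and $\mb y\ne\mb0$,
\begin{align}\label{eq_bounds}
\max\{\xi r\mu,0\}^{1/3}\;\le\;1/T\;\le\;\max\{\xi,r,\kappa\},
\end{align}
with equality on both sides along the rays through the eigenpairs $q\ne p$.
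The descent converges from all unit vectors with $\mb v_p^T\mb w>0$ if
$\lambda_{p+1}<l<\lambda_{p-1}$. It blows up from some of them if
$l\notin[\lambda_{p+1},\lambda_{p-1}]$.
\end{result}

\section{Principal Eigenpair}\label{sec_principal}

We now choose $p=1$, draw $\mb w$ uniformly from the unit sphere, and
initialize the eigenvalue estimate with the Rayleigh quotient
$l=\mb w^T\mb C\mb w$. With probability one, $\xi$, $r$, $u$, and all
$\kappa_k$ are positive.

\subsection{Divergence Criterion}

By \eqref{eq_bounds}, the flow blows up if $P>1$. The same condition applies to
Euler's method with $0<\gamma\le1$. One step maps $\kappa_k$ to
$\kappa_k(a+\gamma\xi)$ and $y_k$ to $y_k(a+\gamma\kappa_k)$. This preserves
positivity and gives
\begin{align}
\xi^+&=a\xi+\tfrac\gamma2(\xi^2+r^2)\ge\xi\,(a+\gamma r),\\
r^+&=r\Bigl(\sum\nolimits_k\pi_k(a+\gamma\kappa_k)^2\Bigr)^{1/2}\ge r\,(a+\gamma\mu),\\
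\mu^+&=(a+\gamma\xi)\,
\frac{\sum_k\pi_k\kappa_k(a+\gamma\kappa_k)^2}{\sum_k\pi_k(a+\gamma\kappa_k)^2}
\ge\mu\,(a+\gamma\xi).
\end{align}
The second line is Jensen's inequality. The third is Chebyshev's sum
inequality, since $(a+\gamma\kappa_k)^2$ increases with $\kappa_k$. We multiply
the three lines, use $a+\gamma s\ge s^\gamma$ for $s>0$, and obtain
\begin{align}
P^+\ge P^{1+\gamma}.
\end{align}
As $P\le\xi ru/g_2$, the iterates tend to infinity if initially $P>1$.

\subsection{Exact Hessian}

For our initialization we have $u=\sum_kg_ky_k^2$, and thus
\begin{align}\label{eq_spread}
r^2\mu=\Bigl(\sum_kg_ky_k^2\Bigr)\Bigl(\sum_k\frac{y_k^2}{g_k}\Bigr)
=r^4+\sum_{j<k}y_j^2y_k^2\,\frac{(g_j-g_k)^2}{g_jg_k},
\end{align}
where the indices run over $2,\dots,n$. We write $x=\mb v_1^T\mb w$, so that
$\xi=1-x$ and $r^2=1-x^2$.

For \textbf{any spectrum} and $-\frac13\le x<0$, equation \eqref{eq_spread} gives
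\begin{align}
P\ge\xi r^3\ge(1+|x|)\bigl(1-\tfrac32x^2\bigr)>1 .
\end{align}
By Lemma~\ref{lem_sphere}, this range of $x$ has probability at least
$\frac12-e^{-n/18}$.

We call the spectrum \textbf{$(\theta,R)$-spread}, with $\theta>0$ and $R>1$,
if there are sets $I_1,I_2\subset\{2,\dots,n\}$ of at least $\theta n$ elements
each, such that $g_k\ge Rg_j$ for all $j\in I_1$ and $k\in I_2$. We put
\begin{align}\label{eq_delta}
\delta=\min\Bigl\{1,\;\frac{\theta^2(R-1)^2}{4R}\Bigr\}
\end{align}
and consider the event
\begin{align}\label{eq_event}
|x|\le\delta/3,\qquad\sum_{j\in I_1}y_j^2\ge\theta/2,\qquad\sum_{k\in I_2}y_k^2\ge\theta/2 .
\end{align}
On this event, the last sum in \eqref{eq_spread} is at least $\delta$. With
$r\le1$, $r^4\ge1-2x^2$, and $\delta\le1$ we get
\begin{align}
P\ge\xi r^2\mu
\ge\Bigl(1-\frac\delta3\Bigr)\Bigl(1-\frac{2\delta^2}9+\delta\Bigr)
\ge\Bigl(1-\frac\delta3\Bigr)\Bigl(1+\frac{7\delta}9\Bigr)
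\ge1+\frac{5\delta}{27}.
\end{align}
By Lemma~\ref{lem_sphere}, the event \eqref{eq_event} fails with probability at
most $2e^{-n\delta^2/18}+2e^{-\theta n/11}$.

\subsection{Approximated Hessian}

The approximated Hessian leads to the rule \citep{MK04,M22}
\begin{align}\label{eq_npca}
\dot{\mb w}=l^{-1}\bigl(\mb C\mb w-[\mb w^T\mb C\mb w]\mb w\bigr)
+\tfrac12(\mb w^T\mb w-1)\mb w,\qquad
\dot l=\mb w^T\mb C\mb w-l\,\mb w^T\mb w .
\end{align}
On the unit sphere, this is the flow of \citet{Oja82} with a change of time.
Indeed, differentiation shows that \eqref{eq_npca} is solved by
\begin{align}
\mb w(t)=\frac{e^{s(t)\mb C}\mb w(0)}{\|e^{s(t)\mb C}\mb w(0)\|},\qquad
\dot s=l^{-1},\qquad s(0)=0,\qquad\dot l=\mb w^T\mb C\mb w-l .
\end{align}
The last equation keeps $l$ in $[\lambda_n,\lambda_1]$, so $s\to\infty$. For
$x\ne0$ we get $\mb w(t)\to\operatorname{sgn}(x)\mb v_1$ and then
$l(t)\to\lambda_1$. Altogether we have shown:

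\begin{result}\label{res_random}
Start from a uniformly distributed unit vector and its Rayleigh quotient. The
flow \eqref{eq_npca} with the approximated Hessian converges to
$(\pm\mb v_1,\lambda_1)$ with probability one. The flow with the exact Hessian
at $(\mb v_1,\lambda_1)$ blows up, and its Euler iteration diverges for all
$0<\gamma\le1$, with probability at least $\frac12-e^{-n/18}$. For a
$(\theta,R)$-spread spectrum, this probability is at least
\begin{align}
1-2e^{-n\delta^2/18}-2e^{-\theta n/11},
\end{align}
with $\delta$ from \eqref{eq_delta}.
\end{result}

The divergence is not caused by a small eigenvalue gap. If $\lambda_1=3$ and
the other eigenvalues are equally spaced over $[1,2]$, the spectrum is
$(\frac14,\frac54)$-spread for large $n$. Nor can it be avoided by choosing the
sign of $\mb v_1$ after $\mb w$ has been drawn, since \eqref{eq_event} does not
depend on this sign. We have not optimized the constants, so the last bound is
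only informative for large $n$. The criterion $P>1$ can be used in any
dimension.

\section{Conclusions and Future Work}\label{sec_conclusion}

For all cubic Lagrangians, the exact Hessian makes the chosen fixed point the
only attractor of the Newton descent. No separate stability analysis is needed
for a new criterion or constraint in this class. However, the same scaling
property which excludes other attractors produces blow-up as soon as a second
fixed point exists. The guarantee extends neither to degree four nor to any
stable learning rate other than $1$.

For PCA, the basin is described by the scalar equation \eqref{eq_phi}, and all
bounded solutions converge. The exact Hessian gives the convergence speed $-1$
on the whole basin, but for a spread spectrum in high dimension, a random start
almost always misses this basin. The approximations which were introduced to
make the principal rule computable are thus also what makes it converge from a
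random start.

We have not decided whether Euler's method for PCA itself can have undesired
attracting cycles for $0<\gamma<1$; the example in section~\ref{sec_rates} uses
other constraints. It would also be useful to know which state-dependent
approximations of the Hessian enlarge the basin for general cubic Lagrangians
without introducing new attractors.

\appendix

\section{Lemmata}

\subsection{Realization by a Lagrangian}

\begin{lemma}\label{lem_double}
Given a homogeneous quadratic map $\mb Q:\mathbb R^m\to\mathbb R^m$, put
$\mb h(\mb w)=\mb w-\mb Q(\mb w)$ and $J=\mb l^T\mb h(\mb w)$. Then $J$ is
cubic, the origin is a stationary point with invertible Hessian, and the
descent \eqref{eq_descent} for this point is
\begin{align}
\dot{\mb w}=-\mb w+\mb Q(\mb w),\qquad\dot{\mb l}=-\mb h'(\mb w)^T\mb l .
\end{align}
With $\mb F(\mb w)=a\mb w+\gamma\mb Q(\mb w)$, its Euler step is
$\mb w^+=\mb F(\mb w)$, $\mb l^+=\mb F'(\mb w)^T\mb l$.
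\end{lemma}

\begin{proof}
The gradient of $J$ has the two blocks $\mb h'(\mb w)^T\mb l$ and
$\mb h(\mb w)$. Since $\mb h'(\mb0)=\mb I$, we have
$\bar{\mb H}=\bar{\mb H}^{-1}=
\left(\begin{smallmatrix}\mb0&\mb I\\\mb I&\mb0\end{smallmatrix}\right)$,
which exchanges these blocks. Finally, $\mb F(\mb w)=\mb w-\gamma\mb h(\mb w)$.
\end{proof}

\subsection{Scalar Equation}

\begin{lemma}\label{lem_phi}
Given a finite nonempty sum $Y(\sigma)=\sum_kc_ke^{2\kappa_k\sigma}$ with
$c_k>0$, let $\kappa=\max_k\kappa_k$, and let $\phi$ solve
$\phi''=Y/(4\phi^3)$ with $\phi(0)=1$.
\begin{itemize}
\item[(a)] The solution exists and is positive for all $\sigma\ge0$.
\item[(b)] If $\kappa>0$ is attained by a single index $q$, then
$e^{-\kappa\sigma}\phi^2\to\sqrt{c_q}/\kappa$ and $\phi'/\phi\to\kappa/2$ for
$\sigma\to\infty$.
\item[(c)] If $\kappa\le0$ and $\int_0^\infty\phi^{-2}<\infty$, then $\phi'$
has a finite positive limit.
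\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $E=\phi'^2+Y/(4\phi^2)$ satisfies
\begin{align}
E'=Y'/(4\phi^2)\le2\max\{\kappa,0\}\,E .
\end{align}
Since $Y>0$, both $\phi'$ and $1/\phi$ are bounded on bounded intervals, so the
solution can be continued indefinitely.

(b) We substitute $\phi=e^{\kappa\sigma/2}\rho$ and obtain the damped oscillator
\begin{align}\label{eq_rho}
\rho''+\kappa\rho'+\frac{\kappa^2}4\rho=\frac Z{4\rho^3},\qquad
Z=e^{-2\kappa\sigma}Y .
\end{align}
The function $Z$ is nonincreasing, tends to $c_q>0$, and has a bounded
derivative. The energy of the oscillator satisfies
\begin{align}
\Bigl(\frac{\rho'^2}2+\frac{\kappa^2\rho^2}8+\frac Z{8\rho^2}\Bigr)'
=-\kappa\rho'^2+\frac{Z'}{8\rho^2}\le-\kappa\rho'^2 .
\end{align}
Hence $\rho$, $1/\rho$, and $\rho'$ are bounded, and
$\int_0^\infty\rho'^2<\infty$. By \eqref{eq_rho} and its derivative, $\rho''$
and $\rho'''$ are bounded as well.

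Barbalat's lemma states that if a function has a finite limit and a uniformly
continuous derivative, this derivative tends to zero. We apply it first to
$\int_0^\sigma\rho'^2$ and then to $\rho'$, and get $\rho'\to0$ and
$\rho''\to0$. Multiplying \eqref{eq_rho} by $4\rho^3$ now gives
$\kappa^2\rho^4\to c_q$. Moreover,
$\phi'/\phi=\kappa/2+\rho'/\rho\to\kappa/2$.

(c) Here $E$ is nonincreasing, so the increasing function $\phi'$ has a finite
limit. If this limit were not positive, we would have $\phi\le1$, and the
integral would diverge.
\end{proof}

\subsection{Random Unit Vectors}

\begin{lemma}\label{lem_sphere}
Given a vector $\mb w$ which is uniformly distributed on the unit sphere of
$\mathbb R^n$, a number $0\le\varepsilon<1$, and a set $I$ of $m$ coordinates
with $1\le m<n$, we have
\begin{align}
\Pr\{w_1\ge\varepsilon\}&\le e^{-n\varepsilon^2/2},\\
\Pr\Bigl\{\sum_{k\in I}w_k^2\le\frac m{2n}\Bigr\}
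&\le\exp\Bigl(\frac m2\Bigl[\frac12-\ln2\Bigr]\Bigr)\le e^{-m/11}.
\end{align}
\end{lemma}

The first bound is from \citet[Lemma 2.2]{Ball97}, the second from
\citet[Lemma 2.2]{DG03}. By rotational invariance, both hold in any orthonormal
basis.

\end{document}
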